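# A Sharp Regularity Threshold for Common Lyapunov Functions of Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much regularity guarantees that a function which decreases along every subsystem also decreases along the Filippov and Krasovskii solutions of a switched system. The subsystems are countably many, nonautonomous and uniformly locally bounded, with a common one-sided modulus of continuity $\omega$. The function has modulus $\eta$ in the state. State-dependent switching is shown to degrade the rate of decrease by at most
$$\kappa=\liminf_{r\downarrow0}\frac{\eta(r)}{\int_0^r ds/\omega(s)},$$
and this constant is optimal for every pair of concave moduli. If $\kappa=0$, which for Hölder exponents means $\alpha+\beta>1$, a LaSalle-Yoshizawa theorem holds for every Borel switching signal. If $\kappa>0$, two subsystems on $\mathbb R^3$ can share a strict Lyapunov function, with these moduli up to local constants, and still generate divergent sliding solutions. The converse Lyapunov theorem for arbitrary switching between autonomous subsystems is shown to hold in the class defined by $\omega$ exactly when $\omega$ satisfies Osgood's condition.

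## I. Introduction

This paper concerns the passage from the subsystems to the switched system in Lyapunov analysis, when neither the vector fields nor the candidate Lyapunov function (cLf) need be Lipschitz. Both kinds of nonsmoothness occur in finite-time and sliding mode control (see, e.g., [1], [2]). A cLf that decreases along every subsystem also decreases under piecewise constant switching. State-dependent switching generates sliding solutions as well, and along these the decrease can be lost.

Kamalapurkar, Rosenfeld, Parikh, Teel and Dixon [3] establish a LaSalle-Yoshizawa theorem for switched nonsmooth systems. They use a Lipschitz cLf and test every element of its Clarke gradient against every admissible velocity. They observe that the less conservative tests of [4], [5] need not pass to the convex hull of discontinuous subsystems [3, Example 2], whereas a min-max test does pass for continuous ones [3, Corollary 1]. A related result for inner semicontinuous inclusions is [6, Proposition 1]. All of these results, however, require a Lipschitz cLf.

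A merely continuous cLf suffices whenever sliding solutions can be approximated by switching in time. The Filippov-Ważewski theorem provides such approximations for Lipschitz dynamics [7], and it extends to Kamke and one-sided Lipschitz conditions [8]–[10]. An example of Pliś [11], however, shows that the approximation fails for Hölder dynamics.

These results place all the regularity either on the cLf or on the subsystems. This paper asks how much of one can be traded for the other. The answer is the number $\kappa$ displayed in the abstract.

- The loss in the rate of decrease is at most $\kappa$ (Theorem 1), and no smaller constant is valid for all systems with the given moduli (Proposition 2).
- If $\kappa=0$, a common non-strict Lyapunov function yields the LaSalle-Yoshizawa conclusion for every Borel switching signal (Theorem 2).
- If $\kappa>0$, the conclusion fails for some pair of autonomous subsystems on $\mathbb R^3$, even with a strict Lyapunov function (Theorem 3). This includes the Hölder exponents $\alpha+\beta=1$, $0<\alpha<1$.

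The method also locates the limit of the converse theorem. A globally asymptotically stable continuous vector field has a smooth Lyapunov function [12]. So does a finite family of locally Lipschitz fields that is uniformly globally asymptotically stable under arbitrary switching [13]. Theorem 4 shows that Osgood's condition is the exact boundary for the latter statement. For every non-Osgood modulus, some pair of fields on $\mathbb R^4$ is exponentially stable under all measurable switching and has no continuous common Lyapunov function, even a local, non-strict, time-varying one.

Several ingredients are classical. Proposition 1 uses the extremal aiming of Krasovskii and Subbotin [14], under a one-sided condition modeled on [10]. Its Osgood case, and hence the positive half of Theorem 4, is a version of known relaxation results. The planar fields in Section VII are variants of the example of Pliś. Conditions on sums of Hölder exponents are familiar from commutator estimates such as [15]. The contributions here are the exact loss $\kappa$, the resulting threshold, and the counterexamples.

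Sections II and III fix the notation and the class of systems. Sections IV–VI develop the positive results, and Section VII proves that they are sharp. Section VIII treats converse theorems, and Section IX concludes. Three lemmas are proved in the appendix.

## II. Notation

The Euclidean norm is $|\cdot|$, open and closed balls are $B(x,r)$ and $\overline B(x,r)$, and $\overline{\operatorname{co}}$ is the closed convex hull. Stacked vectors are written $[a;b]$. For $a\in\mathbb R$, $a^+:=\max(a,0)$ and $a^-:=\max(-a,0)$. Solutions are locally absolutely continuous and satisfy their inclusion almost everywhere. *Homogeneous* means positively homogeneous of degree one.

A *modulus* is a continuous, concave, nondecreasing function $\mu:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanishes exactly at zero. By concavity,
$$|\mu(a)-\mu(b)|\le\mu(|a-b|),\qquad \min(1,c)\,\mu(r)\le\mu(cr)\le\max(1,c)\,\mu(r),$$
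and $r\le C\mu(r)$ on each bounded interval, for some $C$. A function $g$ *has modulus* $\mu$ on a set if $|g(x)-g(y)|\le\mu(|x-y|)$ there. It is *$\mu$-continuous* if on each bounded set it has modulus $C\mu$ for some $C$.

## III. Switched systems and moduli of continuity

Let $\mathcal N$ be a countable index set, and consider
$$\dot x=f_{\rho(x,t)}(x,t).\tag{1}$$
The signal $\rho:\mathbb R^n\times\mathbb R_{\ge0}\to\mathcal N$ and the fields $f_\sigma:\mathbb R^n\times\mathbb R_{\ge0}\to\mathbb R^n$ are Borel. The fields are bounded on compact sets of states, uniformly in $\sigma$ and $t$.

The Krasovskii regularization of a field $g$ is $\bigcap_{\delta>0}\overline{\operatorname{co}}\,g(B(x,\delta),t)$. The Filippov regularization also intersects over all removals of null sets from $B(x,\delta)$ [16]. To treat both at once, the subsystems are written as
$$\dot x\in F_\sigma(x,t),\qquad\sigma\in\mathcal N.\tag{2}$$

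**Assumption 1.** Each $F_\sigma$ has nonempty compact convex values and is upper semicontinuous in $x$. For each $p$, the function $(x,t)\mapsto\max_{w\in F_\sigma(x,t)}p^Tw$ is measurable for the product of the Borel sets in $x$ and the Lebesgue sets in $t$. The maps are bounded on compact sets of states, uniformly in $\sigma$ and $t$. △

All switching signals are handled together through the inclusion
$$\dot x\in F(x,t):=\bigcap_{\delta>0}\overline{\operatorname{co}}\bigcup_{\sigma\in\mathcal N}F_\sigma(B(x,\delta),t).\tag{3}$$
A *concatenation* is a continuous curve that consists, on each compact interval, of finitely many solutions of (2). Concatenations are the solutions produced by piecewise constant switching in time.

**Definition 1.** A modulus $\omega$ is a *one-sided modulus* for $\{F_\sigma\}$ on an open set $\mathcal D$ if, for all $\sigma$, $t$, $x,y\in\mathcal D$ and $v\in F_\sigma(x,t)$, there is $w\in F_\sigma(y,t)$ such that
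$$(y-x)^T(w-v)\le|y-x|\,\omega(|y-x|).\tag{4}$$
△

Fields with modulus $\omega$ in $x$ satisfy (4). They continue to do so after the addition of a discontinuous dissipative term such as $-\operatorname{sgn}(x)$. The next lemma, proved in the appendix, connects (1) with (2) and (3).

**Lemma 1.** *The Filippov (Krasovskii) regularizations $F_\sigma$ of the fields $f_\sigma$ satisfy Assumption 1. For every $\rho$, the Filippov (Krasovskii) regularization of (1) is contained in $F$. If the fields have the one-sided modulus $\omega$ on $\mathcal D$, then so do their regularizations.*

For moduli $\omega$ and $\eta$, define
$$\Theta(r):=\int_0^r\frac{ds}{\omega(s)},\qquad \kappa(\omega,\eta):=\liminf_{r\downarrow0}\frac{\eta(r)}{\Theta(r)}\in[0,\infty].\tag{5}$$
The modulus $\omega$ is *Osgood* if $\Theta(r)=\infty$ for $r>0$, in which case $\kappa=0$. Otherwise $\Theta$ is itself a modulus. For $\omega(r)=A_1r^\alpha$ and $\eta(r)=A_2r^\beta$ with $\alpha,\beta\in(0,1]$,
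$$\kappa=\begin{cases}0,&\alpha+\beta>1,\\ (1-\alpha)A_1A_2,&\alpha+\beta=1,\\ \infty,&\alpha+\beta<1.\end{cases}\tag{6}$$

Two standard facts are used below.

- **(E)** Let $H(y,t)$ be bounded, with nonempty compact convex values, and upper semicontinuous in $y$ on an open ball. If each $H(y,\cdot)$ has a measurable selection, then $\dot y\in H(y,t)$ has a solution from every initial point, which can be continued until it reaches the boundary of the ball [16, §7].
- **(M)** If a subset of $\mathbb R^n\times\mathbb R$ is measurable for the product in Assumption 1, then its projection on the time axis is Lebesgue measurable, and its nonempty sections admit a measurable selection [17, Theorems III.22 and III.23].

## IV. Switching and approximation

Without Osgood's condition, a solution of (3) need not be a limit of concatenations. The following proposition shows that it can still be followed with accuracy $r$ for any time shorter than $\Theta(r)$.

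**Proposition 1.** *Let $\{F_\sigma\}$ satisfy Assumption 1 and have the one-sided modulus $\omega$ on $\mathcal D$. Let $x$ solve (3) on $[s,s+h]$. Suppose that $x$, and every concatenation starting from $x(s)$ at time $s$, remain in a compact set $K\subset\mathcal D$ during this interval. If $r>0$ and $h<\Theta(r)$, then some concatenation $y$ satisfies*
$$y(s)=x(s),\qquad|y(s+h)-x(s+h)|<r.$$

*Proof.* Let $M$ bound all the $F_\sigma$ within distance one of $K$. Let $R(t)$ be the set of points reached at time $t$ by concatenations from $x(s)$, and put $d(t):=\operatorname{dist}(x(t),R(t))$. Concatenations can be restricted and, by (E), continued up to time $s+h$. Hence $d$ is $2M$-Lipschitz, with $d(s)=0$. The main step is to show that
$$\dot d(t)\le\omega(d(t))\quad\text{for almost every }t\text{ with }d(t)>0.\tag{7}$$

For $\sigma\in\mathcal N$, $p\in\mathbb Q^n$, and an open ball $Q$ with rational center and radius, define
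$$c_{\sigma pQ}(\tau):=\sup_{y\in Q}\ \min_{w\in F_\sigma(y,\tau)}p^Tw.$$
Each of these countably many functions is bounded and, by (M), measurable. The inclusion
$$\dot y\in\{w\in F_\sigma(y,\tau)\mid p^Tw\le c_{\sigma pQ}(\tau)\}\tag{8}$$
has nonempty compact convex values on $Q$. It is bounded, has closed graph in $y$, and has measurable selections in $\tau$ by (M). Thus (E) applies to (8).

Fix $t\in(s,s+h)$ with $d:=d(t)>0$. After discarding a null set, it can be assumed that $\dot d(t)$ and $\dot x(t)\in F(x(t),t)$ exist, and that $t$ is a Lebesgue point of every $c_{\sigma pQ}$. Let $\bar y$ be a point of the closure of $R(t)$ nearest to $x(t)$, and put $e:=(\bar y-x(t))/d$. Take $0<\varepsilon<\min(1,d)/4$ so small that the $\varepsilon$-neighborhood of $K$ lies in $\mathcal D$.

By (3), there are $\sigma$, $x'\in B(x(t),\varepsilon)$ and $v\in F_\sigma(x',t)$ with
$$e^Tv\le e^T\dot x(t)+\varepsilon.$$
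Choose a rational $p$ with $|p-e|<\varepsilon$ and a rational ball $Q\ni\bar y$ of diameter less than $\varepsilon$. For $y\in Q$, the unit vector $u:=(y-x')/|y-x'|$ satisfies $|u-e|\le4\varepsilon/d$. By (4), some $w\in F_\sigma(y,t)$ satisfies $u^T(w-v)\le\omega(d+2\varepsilon)$. Therefore
$$c_{\sigma pQ}(t)\le e^T\dot x(t)+\omega(d+2\varepsilon)+(1+M+8M/d)\,\varepsilon.\tag{9}$$

For small $\delta>0$, let $y_\delta$ solve (8) on $[t,t+\delta]$, starting from a point of $R(t)$ within $\delta^2$ of $\bar y$. Then $y_\delta(t+\delta)\in R(t+\delta)$, and
$$y_\delta(t+\delta)-x(t+\delta)=d\,e+\int_t^{t+\delta}\dot y_\delta\,d\tau-\delta\dot x(t)+o(\delta).$$
The norm has gradient $e$ at the point $d\,e$, and $e^T\dot y_\delta\le c_{\sigma pQ}+M\varepsilon$ almost everywhere. Since $t$ is a Lebesgue point,
$$d(t+\delta)\le d+\delta\big(c_{\sigma pQ}(t)+M\varepsilon-e^T\dot x(t)\big)+o(\delta).$$
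Using (9), and letting first $\delta\to0$ and then $\varepsilon\to0$, gives (7).

Suppose that $d(s+h)\ge r$. For $0<r'<r$, integrate (7) from the last time at which $d=r'$. This gives $\int_{r'}^r d\tau/\omega(\tau)\le h$. Letting $r'\to0$ yields $\Theta(r)\le h$, a contradiction. ∎

## V. Decrease along generalized solutions

Since the cLf need not have a Clarke gradient, its decrease is expressed along solutions.

**Definition 2.** Let $\mathcal D$ be open and let $W:\mathcal D\to\mathbb R$ be continuous. A function $V:\mathcal D\times\mathbb R_{\ge0}\to\mathbb R$ *decreases at rate $W$ along the subsystems* if
$$V(y(b),b)-V(y(a),a)\le-\int_a^bW(y(t))\,dt\tag{10}$$
for every $\sigma$ and every solution $y:[a,b]\to\mathcal D$ of (2). It is a *common non-strict Lyapunov function* if, in addition, $0\in\mathcal D$, $W\ge0$, and
$$\underline W(x)\le V(x,t)\le\overline W(x)$$
for continuous positive definite $\underline W$ and $\overline W$. It is *strict* if $W$ is positive definite, and *global* if $\mathcal D=\mathbb R^n$ and $\underline W$ is radially unbounded. △

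The next theorem bounds what sliding can add to the right-hand side of (10).

**Theorem 1.** *Let $\{F_\sigma\}$ satisfy Assumption 1 and have the one-sided modulus $\omega$ on $\mathcal D$. Let $V$ decrease at rate $W$ along the subsystems, and let $V(\cdot,t)$ have modulus $\eta$ on $\mathcal D$ for every $t$. Then every solution $x:[a,b]\to\mathcal D$ of (3), with $a<b$, satisfies*
$$V(x(b),b)-V(x(a),a)\le-\int_a^bW(x(t))\,dt+\kappa(\omega,\eta)\,(b-a).\tag{11}$$

*Proof.* Choose $\ell>0$ such that the closed $\ell$-neighborhood $K$ of $x([a,b])$ lies in $\mathcal D$. Let $M$ bound all the $F_\sigma$ on $K$. Let $o_W(\delta)$ be the largest value of $|W(y)-W(y')|$ over $y,y'\in K$ with $|y-y'|\le\delta$.

Divide $[a,b]$ into $j$ intervals of length $h$, where $Mh<\ell$, and take any $r$ with $h<\Theta(r)$. On each interval $[s,s+h]$, Proposition 1 provides a concatenation $y$. It satisfies (10), stays within $2Mh$ of $x$, and ends within $r$ of $x(s+h)$. Hence
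$$V(x(s+h),s+h)-V(x(s),s)\le-\int_s^{s+h}W(x)\,dt+h\,o_W(2Mh)+\eta(r).$$
Summing over the intervals gives
$$V(x(b),b)-V(x(a),a)+\int_a^bW(x)\,dt\le(b-a)\,o_W(2Mh)+j\,\eta(r).$$

If $\omega$ is Osgood, let $r\to0$ and then $j\to\infty$. Otherwise, take $j=\lfloor(b-a)/\Theta(r)\rfloor+1$. Then $h<\Theta(r)$ and
$$j\,\eta(r)\le(b-a)\frac{\eta(r)}{\Theta(r)}+\eta(r).$$
Letting $r\to0$ along a sequence that realizes the lower limit in (5) proves (11). ∎

**Remark 1.** The two proofs above use only that $\omega$ is positive, continuous and nondecreasing on $(0,\infty)$. They therefore apply to arbitrary bounded discontinuities, with $\omega\equiv A_1$. For an $A_2$-Lipschitz cLf, the bound is $\kappa=A_1A_2$. The setting of [3, Example 2] is thus the endpoint $\alpha=0$, $\beta=1$ of the critical line in (6).

## VI. Invariance-like results

The following assumption removes the last term in (11).

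**Assumption 2.** Every point of $\mathcal D$ has an open neighborhood on which $\{F_\sigma\}$ has a one-sided modulus $\omega$, and the functions $V(\cdot,t)$ have a common modulus $\eta$, with $\kappa(\omega,\eta)=0$. △

**Theorem 2.** *Let $V$ be a common non-strict Lyapunov function on $\mathcal D$, and let Assumptions 1 and 2 hold. Let $\overline B(0,r)\subset\mathcal D$ and $0<c<\min_{|x|=r}\underline W(x)$. Then every maximal solution of (3) with $|x(t_0)|\le r$ and $\overline W(x(t_0))\le c$ is complete, remains in $B(0,r)$, and satisfies $W(x(t))\to0$.*

*If the $F_\sigma$ are the Filippov (Krasovskii) regularizations of the $f_\sigma$, the same holds for the maximal Filippov (Krasovskii) solutions of (1), for every Borel $\rho$. If $V$ is global, every initial state is covered by some choice of $r$ and $c$.*

*Proof.* A compact piece of a solution in $\mathcal D$ splits into finitely many pieces, each lying in one of the neighborhoods of Assumption 2. By Theorem 1, the solution satisfies (10). Hence $\underline W(x(t))\le c$, and $x$ never meets the sphere $|x|=r$.

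Consequently, $x$ is Lipschitz. If its interval of existence were bounded, $x$ would have a limit at the endpoint, and (E) would continue it along a subsystem. A solution of (1) solves (3) by Lemma 1. It is continued by applying (E) to the regularization of the Borel field in (1).

Finally, $t\mapsto W(x(t))$ is nonnegative and uniformly continuous, and its integral is at most $c$. It tends to zero by Barbălat's lemma. ∎

**Corollary 1.** *For the regularizations of the fields $f_\sigma$, Assumption 2 holds in each of the following cases. All the conditions are local in $x$ and uniform in $\sigma$ and $t$.*

*(a) The fields are $\alpha$-Hölder and $V$ is $\beta$-Hölder, with $\alpha+\beta>1$.*

*(b) The fields have a one-sided Osgood modulus, and the functions $V(\cdot,t)$ are equicontinuous.*

*(c) $V$ is Lipschitz in $x$, and $f_\sigma=h_\sigma+k_\sigma$, where the $h_\sigma(\cdot,t)$ are equicontinuous and $(y-x)^T(k_\sigma(y,t)-k_\sigma(x,t))\le0$.*

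*Proof.* An equicontinuous family has a common modulus on a compact ball. Cases (a) and (b) then follow from Lemma 1, (5) and (6). In case (c), a modulus $\omega$ of the $h_\sigma$ is a one-sided modulus of the $f_\sigma$. Since $\Theta(r)\ge r/\omega(r)$, it follows that $r/\Theta(r)\to0$. ∎

**Remark 2.** Case (c) includes sliding mode feedback of the form $-\beta_\sigma\operatorname{sgn}(x)$ with $\beta_\sigma\ge0$. For a locally Lipschitz regular cLf, (10) can then be checked by any of the tests in [4], [5], [18], with a different test for each subsystem. The local finiteness of the switching signal required in [3, Assumption 1] is not needed. Theorem 2 does not subsume [3, Theorem 2], which allows arbitrary discontinuities in exchange for a stronger test.

## VII. Comments on the threshold

This section shows that Theorems 1 and 2 are sharp for every pair of moduli. Two continuous subsystems, indexed by $+$ and $-$, suffice. The switching signal is always
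$$\rho^*(x):=\begin{cases}-,&x_1>0,\\+,&x_1\le0.\end{cases}$$
On the plane $x_1=0$, both regularizations of (1) then contain $(f_++f_-)/2$.

**Example 1.** On the unit disc, let $f_\pm(x)=[\pm1;\sqrt{|x_1|+|x_2|}\,]$ and
$$U(x)=\operatorname{sgn}(x_2)\Big(2\sqrt{|x_2|+x_1^2/16}-|x_1|/2\Big).$$
The fields and $U$ are $\frac12$-Hölder. Off the axes, $|\partial_1U|\le\frac12$ and $\partial_2U=(|x_2|+x_1^2/16)^{-1/2}$. Hence $-U$ decreases at rate $\frac12$ along both subsystems. Yet $x\equiv0$ is a Filippov solution under $\rho^*$. △

The next lemma, proved in the appendix, extends this example to every non-Osgood modulus, with nearly optimal constants.

**Lemma 2.** *Let $\omega$ be a non-Osgood modulus, let $0<\varepsilon<1$, and define, for $\theta\in\mathbb R^2$,*
$$G(\theta):=\omega(\varepsilon|\theta_1|+|\theta_2|)+\varepsilon^{-1}\omega(\theta_2^-).\tag{12}$$
*The fields $[\pm1;G]$ are $\omega$-continuous and have the one-sided modulus $(1+\varepsilon)\omega$. There is a function $U:\overline B(0,1)\to\mathbb R$ with modulus $(1+2\varepsilon)\Theta$, locally Lipschitz away from the origin, such that*
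$$U(\theta(b))-U(\theta(a))\ge(1-\varepsilon)(b-a)$$
*for every absolutely continuous $\theta:[a,b]\to B(0,1)$ with $|\dot\theta_1|=1$ and $\dot\theta_2=G(\theta)$ almost everywhere.*

**Proposition 2.** *Let $0<\kappa_1<\kappa(\omega,\eta)$. There are two continuous autonomous planar fields with the one-sided modulus $\omega$, and a function $V$ with modulus $\eta$ on a disc about the origin, such that $V$ decreases at rate $\kappa_1$ along the subsystems and $x\equiv0$ is a Filippov solution under $\rho^*$. Consequently, the constant in (11) cannot be lowered.*

*Proof.* Choose $\kappa_2\in(\kappa_1,\kappa)$ and $r_1\le1$ such that $\kappa_2\Theta\le\eta$ on $[0,2r_1]$. With $G$ and $U$ from Lemma 2, put
$$f_\pm:=\frac{[\pm1;G]}{1+\varepsilon},\qquad V:=-\frac{\kappa_2\,U}{1+2\varepsilon},\qquad\mathcal D:=B(0,r_1).$$
These have the required moduli. The rate of decrease is at least $\kappa_2(1-\varepsilon)/((1+\varepsilon)(1+2\varepsilon))$, which exceeds $\kappa_1$ for small $\varepsilon$. Since $f_+(0)+f_-(0)=0$, the curve $x\equiv0$ is a Filippov solution. Along it, (11) with $W\equiv\kappa_1$ fails for every constant less than $\kappa_1$. ∎

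To turn a loss of decrease into instability, the planar dynamics are made to govern the direction of the state in a homogeneous system. The construction uses the following data.

- An integer $m\in\{1,2\}$. Put $J=0$ if $m=1$, and let $J$ be the rotation by $\pi/2$ if $m=2$.
- An $\omega$-continuous function $G(\theta,\zeta)\ge0$ of $\theta\in\mathbb R^2$ and of a unit vector $\zeta\in\mathbb R^m$. It vanishes when $\theta=0$ and is positive when $\theta_1\ne0$.
- A smooth $\chi:\mathbb R^2\to[0,1]$, compactly supported in $B(0,1)$ and equal to one on $\overline B(0,\frac12)$.
- Constants $L\ge1$ and $r_0\in(0,\frac12]$, and a smooth $q:\mathbb R^2\to[-L,1]$ with $q(0)=1$ and $q(\theta)=-L$ for $|\theta|\ge r_0$.

Write $x=[\xi;z]\in\mathbb R^2\times\mathbb R^m$ and $\nu(x):=\max(|\xi|,|z|)$. On the cone $\mathcal C:=\{|\xi|<|z|\}$, put $\theta:=\xi/|z|$ and $\zeta:=z/|z|$. Define
$$f_\pm(x):=\begin{cases}q(\theta)\,x+\big[\pm|z|\chi(\theta);\ |z|\chi(\theta)G(\theta,\zeta);\ Jz\big],&x\in\mathcal C,\\ -Lx+[0;0;Jz],&x\notin\mathcal C.\end{cases}\tag{13}$$
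A solution *under measurable switching* is a solution of $\dot y\in\{f_+(y),f_-(y)\}$. The following lemma is proved in the appendix.

**Lemma 3.** *(a) A homogeneous function with modulus $C\mu$ on the unit sphere is $\mu$-continuous. In particular, the fields (13) are homogeneous and $\omega$-continuous.*

*(b) A nonzero solution under measurable switching stays either outside $\mathcal C$, where $\dot\nu=-L\nu$, or inside $\mathcal C$, where*
$$\dot\nu=q(\theta)\,\nu,\qquad\dot\theta=\chi(\theta)\,[\pm1;G(\theta,\zeta)],\qquad\dot\zeta=J\zeta.\tag{14}$$
*In the second case $\theta_2$ is nondecreasing, and it is strictly increasing while $|\theta|<\frac12$.*

The state grows only when $\theta$ is near zero. For the choices of $G$ below, switching in time cannot keep $\theta$ there, but sliding can.

**Theorem 3.** *Let $\kappa(\omega,\eta)>0$. There are homogeneous $\omega$-continuous fields $f_\pm$ on $\mathbb R^3$, and an $\eta$-continuous function $V$ with $c_1|x|\le V(x)\le c_2|x|$ for some $c_1,c_2>0$, such that the following hold.*

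*(a) Along every solution under measurable switching, $e^tV(y(t))$ is nonincreasing. In particular, $V$ is a global common strict Lyapunov function, with $W=V$.*

*(b) Under $\rho^*$, every initial state in a nonempty open cone admits a Filippov solution that equals $[0;0;ce^t]$ for some $c>0$ and all large $t$.*

*Proof.* Since $\kappa>0$, the modulus $\omega$ is not Osgood, and $\Theta\le C\eta$ on each bounded interval. Use (13) with $m=1$ and $r_0=\frac12$, taking $G$ and $U$ from Lemma 2 with $\varepsilon=\frac12$. Put $\varphi:=\chi U$ and
$$V(x):=\begin{cases}\nu(x)\,e^{-4\varphi(\theta)},&x\in\mathcal C,\\ \nu(x),&x\notin\mathcal C.\end{cases}$$
This function is homogeneous and comparable to $|x|$. It has modulus $C\Theta$ on the unit sphere, so it is $\eta$-continuous by Lemma 3(a).

The function $\varphi$ is Lipschitz on $\{\frac14\le|\theta|\le1\}$, and the speed of $\theta$ in (14) is bounded independently of $L$. Hence there is $C_0$, independent of $L$, such that $|\dot\varphi|\le C_0$ at almost all times when $|\theta|\ge\frac12$. Choose $L:=4C_0+1$. Along a solution in $\mathcal C$, Lemma 2 gives, almost everywhere,
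$$\frac d{dt}\log V=q(\theta)-4\dot\varphi\le\begin{cases}1-4\cdot\frac12=-1,&0<|\theta|<\frac12,\\ -L+4C_0=-1,&|\theta|\ge\frac12.\end{cases}$$
By Lemma 3(b), $\theta$ vanishes at most once. The function $\log V(y(t))$ is continuous, and is locally Lipschitz away from that instant. Outside $\mathcal C$ its derivative is $-L\le-1$. This proves (a).

For (b), start with $z>0$, $-\frac14<\theta_2<-\frac18$ and $|\theta_1|<\delta$. If $\delta$ is small, the solution under $\rho^*$ reaches $\theta_1=0$ within time $\delta$, while $\theta_2$ is still negative. It can then follow $(f_++f_-)/2$, for which $\dot\theta_1=0$ and $\dot\theta_2\ge\omega(|\theta_2|)$. It reaches $\theta=0$ within a further time $\Theta(\frac14)$. On the ray $\theta=0$ the averaged field equals $x$, so the solution can be continued as $[0;0;ce^t]$. ∎

## VIII. Converse Lyapunov theorems

An autonomous family is *uniformly globally asymptotically stable (UGAS) under arbitrary switching* if all its concatenations satisfy
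$$|y(t)|\le\gamma(|y(0)|,t)\tag{15}$$
for a single function $\gamma$ of class $\mathcal{KL}$. The following converse theorem from [19], [20] is used.

- **(C)** Let $F$ be autonomous and upper semicontinuous, with nonempty compact convex values. If all solutions of $\dot x\in F(x)$ satisfy (15), then there is a $C^\infty$, positive definite, radially unbounded $V$ with $\nabla V(x)^Tv\le-V(x)$ for all $v\in F(x)$.

For an autonomous family satisfying Assumption 1, the map (3) is locally bounded and has closed graph. It therefore has the regularity required in (C).

**Theorem 4.** *Let $\omega$ be a modulus.*

*(a) Suppose that $\omega$ is Osgood. Let an autonomous family satisfy Assumption 1 and have, on each ball, a multiple of $\omega$ as a one-sided modulus. If the family is UGAS under arbitrary switching, then it has a $C^\infty$ global common strict Lyapunov function.*

*(b) Suppose that $\omega$ is not Osgood. There are two homogeneous $\omega$-continuous fields on $\mathbb R^4$ and a constant $C$ such that $|y(t)|\le Ce^{-t}|y(0)|$ for all solutions under measurable switching. On no neighborhood of the origin do these fields admit a common non-strict Lyapunov function $V(x,t)$ that is continuous in $x$.*

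*Proof.* (a) Let $x$ solve (3) on $[0,h]$. By (15), the concatenations from $x(0)$ stay in a fixed ball. Proposition 1 applies for every $r>0$, so $|x(h)|\le\gamma(|x(0)|,h)$. The claim follows from (C).

(b) Use (13) with $m=2$ and
$$G(\theta,\zeta):=\omega\big(|\theta_1|+(\zeta_2\theta_2)^+\big).$$
Choose $r_0\le\frac14$ with $\Theta(2r_0)<2$. The proof first establishes stability and then excludes a Lyapunov function.

*Stability.* Along a solution in $\mathcal C$, $\zeta_2(t)=\sin(t+t_1)$ for some $t_1$. Suppose that $|\theta|<2r_0$ throughout an interval of length $4\pi$. This interval contains consecutive intervals $I_1$ and $I_2$ of length $\pi$, with $\zeta_2\le0$ on $I_1$ and $\zeta_2\ge0$ on $I_2$. By Lemma 3(b), $\theta_2$ is strictly increasing. By concavity,
$$\dot\theta_2\ge|\zeta_2|\,\omega(|\theta_2|)\qquad\text{whenever }\zeta_2\theta_2\ge0.$$
If $\theta_2\le0$ at the common endpoint, then $\Theta(|\theta_2|)$ falls by at least $\int_{I_1}|\zeta_2|\,dt=2$ on $I_1$. Otherwise, $\Theta(\theta_2)$ rises by at least $2$ on $I_2$. Both alternatives contradict $\Theta(2r_0)<2$.

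Let $S\ge1$ bound $|\dot\theta|$ in (14), independently of $L$, and put $T:=4\pi+1$. By the preceding paragraph, every interval of length $T$ contains a subinterval of length $r_0/S$ on which $|\theta|\ge r_0$. Choose $L:=2TS/r_0$. The integral of $q(\theta)$ over each interval of length $T$ is then at most $T-Lr_0/S=-T$. Hence
$$\nu(y(t))\le e^{2T-t}\,\nu(y(0)).$$
This bound also holds outside $\mathcal C$, because $L\ge1$.

*Absence of a Lyapunov function.* For $c>0$, let
$$x^*(t):=ce^t\,[0;0;\cos t;\sin t].$$
On each interval $[j\pi,(j+1)\pi]$, this curve is a uniform limit of concatenations. To see this, start with the same $z$ as $x^*(j\pi)$ and with $\theta=[0;(-1)^{j+1}\delta]$, where $\delta>0$ is small. Alternate the subsystems fast enough that $|\theta_1|\le\delta$ and $\omega(|\theta_1|)\le\delta/(2\pi)$.

As long as $\theta_2$ keeps its initial sign, $\zeta_2\theta_2\le0$, and so $0\le\dot\theta_2\le\delta/(2\pi)$. Thus $\theta_2$ changes by at most $\delta/2$ and keeps its sign on the whole interval. As $\delta\to0$, $\theta\to0$ and $q(\theta)\to1$ uniformly. By (14), the concatenations converge to $x^*$.

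Suppose that $V$ is a common non-strict Lyapunov function on an open set containing $\overline B(0,r)$, and that it is continuous in $x$. Take $c=re^{-2\pi k}$, with $k$ a positive integer. Passing to the limit in (10) on each of the first $2k$ intervals gives
$$\underline W([0;0;r;0])\le V(x^*(2\pi k),2\pi k)\le V(x^*(0),0)\le\overline W([0;0;re^{-2\pi k};0]).$$
The right-hand side tends to zero as $k\to\infty$, a contradiction. ∎

Taking $\omega(r)=r\log^2(1/r)$ near zero gives a pair in (b) that is locally Hölder of every exponent below one.

The preceding results also reveal a gap in the best attainable regularity of a common Lyapunov function. In the next statement, Hölder bounds are on bounded sets of states and are uniform in $\sigma$ and $t$.

**Corollary 2.** *Let $0<\alpha<1$.*

*(a) If a uniformly locally bounded family of autonomous $\alpha$-Hölder fields has a $\beta$-Hölder global common strict Lyapunov function with $\beta>1-\alpha$, then it has a $C^\infty$ one.*

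*(b) For each $\beta\in(0,1-\alpha]$, some pair of autonomous $\alpha$-Hölder fields on $\mathbb R^3$ has a $\beta$-Hölder global common strict Lyapunov function, and has none with a larger exponent.*

*Proof.* In (a), Theorem 1 extends (10) to all solutions of (3). This gives uniform stability, boundedness and attractivity, hence (15), and (C) applies.

For (b), apply Theorem 3 with $\omega(r)=r^{1-\beta}$ and $\eta(r)=r^\beta$. The fields are $(1-\beta)$-Hölder, hence $\alpha$-Hölder. By Theorem 2, a Lyapunov function with exponent above $\beta$ would exclude the divergent solutions of Theorem 3(b). ∎

**Remark 3.** In Theorems 3 and 4(b), each subsystem has unique forward solutions. Where $\chi>0$, use $\pm\theta_1$ as the independent variable in (14). The resulting equation for $(t,\theta_2)$ has, locally, the one-sided Lipschitz coefficient $C(1+\omega'(|\theta_1|/2))$. This coefficient is integrable, so Grönwall's inequality applies. A solution cannot leave a zero of $\chi$, since $\chi$ is Lipschitz.

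## IX. Conclusion

For given moduli $\omega$ and $\eta$, the worst-case loss in the rate of decrease under state-dependent switching is exactly $\kappa(\omega,\eta)$. Its vanishing is necessary and sufficient for the LaSalle-Yoshizawa conclusion to follow, throughout the corresponding regularity class, from decrease along the subsystems alone. Osgood's condition plays the same role for the converse theorem.

Two refinements are not addressed. The dimensions three and four in the counterexamples are not claimed to be minimal. Also, the value of $\kappa$ is proved optimal for one-sided moduli. For two-sided moduli the threshold is the same, by Theorem 3, but the best constant may be smaller.

## Appendix

*Proof of Lemma 1.* Both regularizations have nonempty compact convex values, are upper semicontinuous in $x$, and inherit the local bounds of the fields [16]. For the Krasovskii regularization,
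$$\max_{w\in F_\sigma(x,t)}p^Tw=\inf_{Q\ni x}\ \sup_{y\in Q}p^Tf_\sigma(y,t),$$
where $Q$ ranges over the rational open balls. For the Filippov regularization, the supremum is replaced by the essential supremum. The inner quantity is measurable in $t$, by (M) in the first case and by Fubini's theorem in the second. The countable infimum is therefore product measurable.

In the Krasovskii case, $f_\sigma(y,t)\in F_\sigma(y,t)$ everywhere. In the Filippov case, this holds at every Lebesgue point of $f_\sigma(\cdot,t)$. Since $\mathcal N$ is countable, for each $t$ it holds for all $\sigma$ outside a single null set of points $y$. In both cases the regularization of (1) is contained in (3).

Finally, let $x,y\in\mathcal D$, $x'\in B(x,\delta)$ and $y'\in B(y,\delta)$, with $\delta$ small. If $M$ is a local bound of the fields, then
$$(y-x)^T\big(f_\sigma(y',t)-f_\sigma(x',t)\big)\le(|y-x|+2\delta)\,\omega(|y-x|+2\delta)+4M\delta.$$
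This inequality passes to closed convex hulls. Letting $\delta\to0$ gives (4) for all $v\in F_\sigma(x,t)$ and $w\in F_\sigma(y,t)$. ∎

*Proof of Lemma 2.* The function $G$ is $\omega$-continuous by subadditivity of $\omega$. Its second term depends only on $\theta_2$ and is nonincreasing. Hence, with $\Delta:=\theta-\theta'$,
$$\Delta_2\big(G(\theta)-G(\theta')\big)\le|\Delta_2|\,\omega(\varepsilon|\Delta_1|+|\Delta_2|)\le(1+\varepsilon)|\Delta|\,\omega(|\Delta|).$$
This is the one-sided bound.

Put $\lambda:=\varepsilon/\max(1,\omega(2))$. Since $\Theta(r)\ge r/\omega(2)$ on $[0,2]$,
$$\lambda\le\varepsilon,\qquad\lambda r\le\Theta(\varepsilon r),\qquad\lambda r\le\varepsilon\Theta(r)\qquad(0\le r\le2).\tag{16}$$
For $|\theta_1|\le1$, define $\psi(\theta_1)\in[0,\varepsilon|\theta_1|]$ by $\Theta(\psi(\theta_1))=\lambda|\theta_1|$. On this strip, set
$$k(\theta):=\frac1{\max\{\omega(\psi(\theta_1)+|\theta_2|),\ \varepsilon^{-1}\omega(\theta_2^-)\}},\qquad U(\theta):=\int_0^{\theta_2}k(\theta_1,s)\,ds.$$
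Away from the origin, $k$ is continuous and $kG\ge1$.

The integrand is at most $1/\omega(s)$ for $s>0$, and at most $\varepsilon/\omega(|s|)$ for $s<0$. Since $1/\omega$ is nonincreasing,
$$|U(\theta_1,\theta_2)-U(\theta_1,\theta_2')|\le(1+\varepsilon)\,\Theta(|\theta_2-\theta_2'|).\tag{17}$$

Next let $|\theta_1|\le|\theta_1'|$, and write $\psi_0\le\psi_1$ for the corresponding values of $\psi$. Taking the minimum with a fixed number is monotone and nonexpansive. Hence, for $s\ne0$,
$$0\le k(\theta_1,s)-k(\theta_1',s)\le\frac1{\omega(\psi_0+|s|)}-\frac1{\omega(\psi_1+|s|)}.$$
The integral of the last expression over the interval between $0$ and $\theta_2$ is
$$\Theta(\psi_1)-\Theta(\psi_0)-\big(\Theta(\psi_1+|\theta_2|)-\Theta(\psi_0+|\theta_2|)\big)\le\Theta(\psi_1)-\Theta(\psi_0).$$
Therefore
$$|U(\theta_1,\theta_2)-U(\theta_1',\theta_2)|\le\lambda|\theta_1-\theta_1'|.\tag{18}$$
By (16)–(18), $U$ has modulus $(1+2\varepsilon)\Theta$ on the closed unit disc. By (18) and the continuity of $k$, it is locally Lipschitz away from the origin.

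Let $\theta(\cdot)$ be as in the statement. Since $|\dot\theta_1|=1$, the function $\theta_1$ cannot vanish on an interval. Hence $\theta_2$ is strictly increasing, and $\theta$ vanishes at most once. Away from that instant, $U(\theta(t))$ is locally Lipschitz, and (18) gives
$$\frac d{dt}U(\theta(t))\ge k(\theta)G(\theta)-\lambda\ge1-\varepsilon$$
almost everywhere. Integrating on each side of that instant, and using the continuity of $U$, completes the proof. ∎

*Proof of Lemma 3.* (a) Let $g$ be homogeneous, with modulus $C\mu$ and bound $C$ on the unit sphere. For $0<|x|\le|y|\le R$, the unit vectors $x/|x|$ and $y/|y|$ are at distance at most $2|x-y|/|x|$. Thus
$$|g(x)-g(y)|\le C|x|\,\mu\Big(\frac{2|x-y|}{|x|}\Big)+C|x-y|\le C\max(R,2)\,\mu(|x-y|)+C|x-y|.$$
The last term is bounded by a multiple of $\mu(|x-y|)$, and the case $x=0$ is immediate.

The two formulas in (13) agree near $\partial\mathcal C\setminus\{0\}$. The variables $\theta$ and $\zeta$ are Lipschitz on the part of the unit sphere in $\overline{\mathcal C}$. Hence $f_\pm$ have modulus $C\omega$ on the sphere.

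(b) Since $|f_\pm(x)|\le C|x|$, solutions neither reach nor leave the origin. The second formula in (13) is valid on a neighborhood of every nonzero point outside $\mathcal C$. Under that formula, both $|\xi|$ and $|z|$ decay at rate $L$, so $|\xi|/|x|$ is constant. Hence no solution enters or leaves $\mathcal C$.

In $\mathcal C$, $\nu=|z|$ and $z^TJz=0$. Differentiating $|z|$, $\xi/|z|$ and $z/|z|$ gives (14). Since $G\ge0$, $\theta_2$ is nondecreasing. While $|\theta|<\frac12$, $|\dot\theta_1|=1$, so $\theta_1$ cannot vanish on an interval. Since $G>0$ when $\theta_1\ne0$, $\theta_2$ is then strictly increasing. ∎
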